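\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Distribution-Free Active Learning of Linear Softmax Models:\\
$k-1$ Subanalytic Uncertainty Comparison Oracles Are Necessary and Sufficient for Exponential Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{uncertainty comparison oracle} tells which of two data points is harder to classify.
With two classes, all the usual measures of uncertainty define the same oracle.
With $k\geq3$ classes they do not, and it has been unclear which of them help.
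We determine how many such oracles are needed for exponential savings in queries.
The setting is the $d$-dimensional linear softmax model with bounded weights and features, fixed $k$, an arbitrary data distribution, and query access to Bayes labels.
We give $k-1$ oracles with which excess risk $\epsilon$ is reached after $\widetilde{\mathcal O}(d^{k-1}\log^2(1/\epsilon))$ queries.
With any $k-2$ subanalytic scores, and for every $\alpha>0$, some fixed dimension requires $\Omega(\epsilon^{-1/2+\alpha})$ queries.
If the scores are analytic in the sorted logits, as entropy, least confidence and margin are, the bound becomes $\Omega(\epsilon^{-1+\alpha})$, which approaches the cost of passive learning.
We also show that the power of $d$ must grow with $k$, and that $d^2$ is the right power for three classes.
Finally, under a margin assumption and in fixed dimension, a single oracle based on the product of the logit gaps gives polylogarithmic query complexity.
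For $k\geq4$, the standard oracles fail to do so even when used together.
\end{abstract}

\section{Introduction}
The aim of active learning is to reach accuracy $\epsilon$ with a number of queries that is polylogarithmic, rather than polynomial, in $1/\epsilon$.
Label queries cannot achieve this for all distributions, even for linear classifiers in the plane \cite{dasgupta}.
One remedy is to let the annotator compare two data points.
Kane et al.~\cite{kane} proved that labels and comparisons classify $n$ points by a halfspace of margin $\gamma$ with $\widetilde{\mathcal O}(d\log(1/\gamma)\log n)$ queries.
Xu et al.~\cite{xu} used noisy comparisons to reduce the number of labels.

Cui and Sato \cite{cui} separated two kinds of comparison.
The \emph{positivity} comparison asks which point is more likely to belong to a given class.
Their \emph{uncertainty} comparison asks which point is more ambiguous.
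They closed with two directions: removing the linear dependence on $n$ from a query complexity, and carrying the uncertainty oracle over to several classes.

The second direction looks easy, because the question ``which point is more ambiguous?'' mentions no class.
The difficulty lies in what the answer means.
Entropy, least confidence and margin \cite{settles} order binary posteriors in the same way, but they disagree as soon as there are three classes.
There are infinitely many other candidates, and one could ask several questions about the same pair.
We therefore consider all of these choices at once.

\textit{``Which notions of uncertainty, and how many, must an annotator compare for the exponential savings to survive with $k$ classes?''}

We study this question for linear softmax models with bounded weights and features, with $k$ fixed and no assumption on the data distribution.
The learner may also query Bayes labels.
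This cannot be avoided, since uncertainty does not change when classes are renamed.
Labels and comparisons are counted together.
Our contributions are as follows.
\begin{itemize}
\item We propose $k-1$ uncertainty oracles and a labeling algorithm that uses them.
It reaches excess risk $\epsilon$ with $\widetilde{\mathcal O}(d^{k-1}\log^2(1/\epsilon))$ queries (Theorem~\ref{thm:upper} and Corollary~\ref{cor:risk}).
No family of uncertainty oracles can reduce the power of $d$ below $\max\{2,\lfloor\log_3k\rfloor\}$ when $k\geq3$ (Theorem~\ref{thm:dim}).
\item We prove that $k-2$ oracles never give exponential savings in all dimensions, for any choice of subanalytic scores (Theorem~\ref{thm:lower}).
For scores that are analytic in the sorted logits, the exponent of $1/\epsilon$ tends to that of passive learning as the dimension grows.
\item We show that a margin changes the answer.
In fixed dimension, one oracle that compares products of logit gaps labels $n$ points with $\mathrm{polylog}(1/\gamma)\log n$ queries (Theorem~\ref{thm:margin}).
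For $k\geq4$, the standard uncertainty and positivity oracles together need a power of $1/\gamma$ (Proposition~\ref{prop:standard}).
\end{itemize}

\section{Labeling with multiclass comparisons}
This section defines the oracles and describes the algorithm.

\subsection{Preliminaries}
Data points lie in the unit ball of $\R^d$.
There are $k\geq2$ classes, and we write $m=k-1$.
Class $c$ has an unknown weight vector $w_c$ with $\|w_c\|\leq1$.
Its logit and posterior probability are
\[
z_c(x)=\langle w_c,x\rangle,\qquad \eta_c(x)=\frac{e^{z_c(x)}}{\sum_je^{z_j(x)}}.
\]
The Bayes label $h^*(x)$ is the smallest class with maximal logit.
The excess risk of a classifier $h$ is $\E[\max_c\eta_c(x)-\eta_{h(x)}(x)]$.
If the logit of class $c$ is $\rho$ below the largest logit, then $\rho\leq2$, and
\begin{equation}\label{eq:regret}
\frac{\rho}{3k}\ \leq\ \max_j\eta_j-\eta_c=(1-e^{-\rho})\max_j\eta_j\ \leq\ \rho .
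\end{equation}
A dataset has \emph{margin} $\gamma$ if, at each of its points, the largest logit exceeds all others by at least $\gamma$.

Unlabeled points are free.
Queries may involve only points of the given dataset, or points drawn from the data distribution.
The \emph{explicit labeling oracle} returns $h^*(x)$.

\subsection{Pairwise comparison oracles}
A \emph{score} is a real function $F$ of the posterior vector.
Its comparison oracle returns
\[
O_F(x,x')=\operatorname{sign}\big(F(\eta(x))-F(\eta(x'))\big)\in\{-1,0,+1\}.
\]
For a family $\F$ of scores, let $Q_\F(d,\epsilon)$ be the least number of label and comparison queries with which some randomized algorithm has expected excess risk at most $\epsilon$, for all weights and all data distributions.

We take the answers to be exact.
Suppose instead that repeated answers are independent and each is correct with probability at least $1/2+\lambda$.
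Then majority votes simulate $Q$ exact queries with failure probability $\beta$, at an extra factor of $\mathcal O(\lambda^{-2}\log(Q/\beta))$.

\paragraph{Standard oracles}
The positivity oracle for class $c$ has the score $\eta_c$.
We call $F$ an \emph{uncertainty score} if it is invariant under permutations of the classes.
Whether large values mean more or less uncertainty is immaterial.
Write $\eta_{(1)}\geq\eta_{(2)}\geq\cdots$ for the sorted posterior.
The \emph{standard} uncertainty scores are the entropy, the Gini index $1-\sum_c\eta_c^2$, the least confidence $1-\eta_{(1)}$, and the margins $\eta_{(1)}-\eta_{(2)}$ and $\eta_{(1)}/\eta_{(2)}$.

\paragraph{Proposed oracles}
The \emph{gaps} of a point are the $m$ numbers $\log(\eta_{(1)}/\eta_{(j)})$, $j=2,\dots,k$.
They are the leads of the top logit over its rivals.
Let $e_r$ be the $r$th elementary symmetric polynomial.
We propose the uncertainty scores
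\[
E_r=e_r(\text{gaps}),\qquad r=1,\dots,m .
\]
Thus $E_1$ is the sum of the gaps and $E_m$ is their product.
The score $E_r$ vanishes exactly when at least $k-r+1$ classes tie for first place, so each score detects a different degree of ambiguity.
For $k=2$, the oracle of $E_1$ is equivalent to the noise-free uncertainty oracle of \cite{cui}.

\paragraph{General oracles}
The lower bound concerns the following classes of scores.
For $g\in\R^m$, we abbreviate by $F(g)$ the score of the posterior with logits $(-g_1,\dots,-g_m,0)$.
Let $\Lambda_a=\{g:0<g_1<\dots<g_m<a\}$.

\begin{condition}[Tame score]\label{cond:tame}
For some $a>0$, the function $g\mapsto F(g)$ on $\Lambda_a$ is globally subanalytic.
\end{condition}

\begin{condition}[Regular score]\label{cond:regular}
For some $a>0$, the function $g\mapsto F(g)$ on $\Lambda_a$ is a quotient of two functions that are analytic in a neighborhood of $[0,a]^m$.
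\end{condition}

Tame scores include every finite formula built from arithmetic, roots, maxima, case distinctions and analytic functions restricted to compact boxes \cite{vdd}.
They need not be symmetric, monotone or continuous.
Regular scores are tame.
The positivity scores, the standard uncertainty scores and the $E_r$ are all regular.

\subsection{Proposed labeling algorithm}
On the points of one class, $E_r$ is a linear function of the tensor $x^{\otimes r}$.
Sorting a few points of that class by $E_r$ therefore gives linear inequalities that extend to unqueried points.
Moreover, real numbers are all nonnegative if and only if all their elementary symmetric polynomials are nonnegative.
So the $m$ sorted lists together can show that no rival overtakes the class, although no comparison reveals which rival is close.

Let $S$ be a set of labeled points, and let $S_c$ be those with label $c$.
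Let $K_{c,r}(S)$ be the convex cone generated by
\[
y^{\otimes r}\quad(y\in S_c)\qquad\text{and}\qquad y^{\otimes r}-y'^{\otimes r}\quad\big(y,y'\in S_c,\ E_r(y)\geq E_r(y')\big).
\]
For $\epsilon\in(0,1)$, set
\[
\delta=(\epsilon/5)^m,\qquad M=\binom{d+m-1}{m},\qquad s=\big\lceil 8k^2M\log_2(4/\delta)\big\rceil .
\]
We say that $S$ \emph{certifies} $x$ as class $c$ if, for every $r=1,\dots,m$, the tensor $x^{\otimes r}$ is within Euclidean distance $\delta$ of $K_{c,r}(S)$.
Each of these tests is a convex quadratic program.
Algorithm~\ref{alg:main} places the tests in the sampling scheme of Kane et al.~\cite{kane}.

\begin{algorithm}
\caption{Labeling with $k-1$ uncertainty oracles}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$ of size $n$, accuracy $\epsilon$.
\STATE $U\leftarrow D$.
\WHILE{$|U|>s$}
\STATE Draw a uniformly random subset $S\subset U$ of size $s$ and query its labels.
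\STATE Sort each $S_c$ by each of $E_1,\dots,E_m$.
\STATE Give every point of $U\setminus S$ that $S$ certifies a certified class.
\STATE Remove all labeled points from $U$.
\ENDWHILE
\STATE Query the labels of the points left in $U$.
\ENSURE A label $\hat y(x)$ for every $x\in D$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning a classifier}\label{sec:learn}
The certificates also apply to unseen points.
To learn from a distribution, run $\lceil4\ln(1/\epsilon)\rceil$ rounds.
In each round, draw $\lceil2s/\epsilon\rceil$ unlabeled points, and let $S$ be the first $s$ of them that no earlier sample certifies.
Skip the round if there are fewer than $s$.
Otherwise label and sort $S$ as above.
The final classifier returns a certified class when there is one, and class $1$ otherwise.

\section{Theoretical analysis}
We first analyze the algorithm, and then show what is impossible with other oracles.
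The number of classes is fixed throughout, and hidden constants may depend on it.

\subsection{Analysis of the proposed labeling algorithm}
\begin{theorem}[$k-1$ oracles suffice]\label{thm:upper}
For all weights, every dataset of $n\geq2$ points and every $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} always returns labels with
\[
z_{\hat y(x)}(x)>\max_cz_c(x)-\epsilon\qquad\text{for all }x\in D.
\]
In expectation it makes $\mathcal O(s\log n)$ label queries and $\mathcal O(s\log s\log n)$ comparison queries, where $s=\mathcal O(d^{k-1}\log(2/\epsilon))$.
\end{theorem}

In particular, if $D$ has margin $\gamma$, then any $\epsilon\leq\gamma$ recovers every Bayes label.

\begin{corollary}[Excess risk bound]\label{cor:risk}
For $\F=\{E_1,\dots,E_{k-1}\}$ and $\epsilon\leq1/4$,
\[
Q_\F(d,\epsilon)=\mathcal O\Big(d^{k-1}\log^2\tfrac1\epsilon\cdot\log\big(d\log\tfrac1\epsilon\big)\Big).
\]
\end{corollary}

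Both proofs are in Appendix~\ref{app:upper}.
For comparison, passive learning reaches excess risk $\epsilon$ from $\mathcal O(d\epsilon^{-1}\log(1/\epsilon))$ Bayes labels \cite{daniely}.

\subsection{Analysis of fewer oracles}
Our main result is that the number $k-1$ cannot be lowered by designing better tame scores.

\begin{theorem}[$k-2$ oracles do not suffice]\label{thm:lower}
Let $\F$ be any family of at most $k-2$ scores satisfying Condition~\ref{cond:tame}.
For every $\alpha>0$ there are $d_0$ and $c,\epsilon_0>0$ such that, for all $d\geq d_0$ and $\epsilon\leq\epsilon_0$,
\[
Q_\F(d,\epsilon)\geq c\,\epsilon^{-1/2+\alpha}.
\]
If the scores satisfy Condition~\ref{cond:regular}, the same holds with $c\,\epsilon^{-1+\alpha}$ on the right.
Both bounds hold even if the learner knows the data distribution.
\end{theorem}

For instance, with three classes, entropy comparisons do not improve on the exponent of passive learning uniformly over dimensions.
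Neither do comparisons of $E_1$ alone or of $E_2$ alone.
Yet $E_1$ and $E_2$ together give exponential savings in every dimension.

The proof is in Appendix~\ref{app:lower}.
With $k-2$ scores, the $k-1$ gaps can move along a curve on which no score changes.
If such a curve runs into a decision boundary, we approximate it by a polynomial and use it to hide one point on the other side.
However, the curve need not reach the boundary; the level sets of the product never do.
In that case we make one gap extremely small.
Each score then either ignores this gap or is ordered by it alone, and we repeat the argument with the remaining gaps.

\subsection{Analysis of the dependence on the dimension}
Oracles that name a class can be much cheaper.
Given the $k$ scores $\log(\eta_{(1)}/\eta_c)$, each gap can be sorted separately.
The proof of Theorem~\ref{thm:upper}, with $x$ in place of its tensor powers, then gives a bound that is nearly linear in $d$.
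Uncertainty oracles cannot match this, however many are used.

\begin{theorem}[The cost of naming no class]\label{thm:dim}
Let $k\geq3$ and $t=\max\{2,\lfloor\log_3k\rfloor\}$.
There is $c>0$, depending only on $k$, such that for every family $\F$ of uncertainty scores, every $d\geq2t+1$ and every $\epsilon\leq c\,d^{-t}$,
\[
Q_\F(d,\epsilon)\geq c\,d^{\,t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:dim}.
It needs no regularity of the scores.
For three classes and $\epsilon\leq cd^{-2}$, it shows that Corollary~\ref{cor:risk} is optimal up to factors polylogarithmic in $1/\epsilon$.

\subsection{Analysis under a margin assumption}
The instances behind Theorem~\ref{thm:lower} may contain extremely small gaps.
This is unavoidable, because in fixed dimension a margin makes one oracle enough.
In particular, Theorem~\ref{thm:lower} does not follow from counting degrees of freedom.

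\begin{theorem}[One oracle suffices under a margin]\label{thm:margin}
Fix $d\geq2$ and $k$.
Using labels and the oracle of the product $E_{k-1}$, every dataset of $n\geq2$ points with known margin $\gamma\leq1/2$ can be labeled without error with at most
\[
C\big(\log(2/\gamma)\big)^{C_0k^2d^2}\log n
\]
queries in expectation.
Here $C$ depends on $d$ and $k$, and $C_0$ is an absolute constant.
\end{theorem}

This theorem bounds queries only, not running time.
Its proof, in Appendix~\ref{app:margin}, uses the fact that the product responds to a relative change in any gap, however large or small the other gaps are.
The standard scores lack this property.

\begin{proposition}[The standard oracles fail together]\label{prop:standard}
Let $k\geq4$ and $d\geq3$.
Let $\F$ consist of all standard uncertainty scores and all $k$ positivity scores.
Then $Q_\F(d,\epsilon)=\Omega(\epsilon^{-1/5})$.
Moreover, labeling a dataset of margin $\gamma$ correctly with probability $2/3$ requires $\Omega(\gamma^{-1/4})$ queries in the worst case, already for datasets of size $\mathcal O(\gamma^{-1/4})$.
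\end{proposition}

The proof is in Appendix~\ref{app:standard}.

\section{Related work}
\paragraph{Active learning with comparisons}
The closest result is that of Kane et al.~\cite{kane} for two classes.
We borrow their sampling scheme and their inference through cones of differences.
Cohen-Addad et al.~\cite{cohen} use such cones for exact and approximate linear optimization.
Later work treats distributional assumptions \cite{hkl} and persistent noise \cite{hklm}, again for two classes.
The labeling procedures of Xu et al.~\cite{xu} and Cui and Sato \cite{cui} need no linear model, and the latter uses no explicit labels, but both compare every point of the dataset.
Ben-Eliezer et al.~\cite{beneliezer} found a threshold of a similar kind for univariate polynomial threshold functions, where the savings depend on access to the signs of all nonconstant derivatives.
Their lower bound removes one query type from a fixed list.
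Theorem~\ref{thm:lower} covers every choice of tame scores.

\paragraph{Multiclass learning from weak feedback}
Yona et al.~\cite{yona} compare two \emph{classes} on one point.
Other work learns multiclass models from passive similarity or triplet observations \cite{hsu,zhang}.
In uncertainty sampling \cite{settles}, the learner evaluates a score on its own model to choose a label query.
Here the annotator evaluates the score on the true posterior, and the comparison is itself the feedback.
We know of no earlier query bounds for multiclass uncertainty comparisons.

\paragraph{Techniques}
Hiding one exceptional point is the standard route to lower bounds in active learning \cite{dasgupta}.
Kane et al.~\cite{kane} combined it with a common ordering of all the other points.
Our determinant argument is the elliptical potential argument for linear bandits \cite{abbasi}.
Sending coordinates to zero one after another is familiar from real algebraic geometry, where it serves to count the inequalities needed to describe an orthant \cite{abr}.
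Theorem~\ref{thm:margin} relies on spanning paths with few crossings \cite{cw} and on the Ramsey argument of Alon et al.~\cite{alon}.

\section{Conclusion}
For bounded linear softmax models and arbitrary distributions, $k-1$ is the least number of tame comparison oracles that gives exponential savings in every dimension.
It is attained by oracles that mention no class.
Two questions about the dimension remain open.
For uncertainty oracles, we have placed the best power of $d$ only between $\lfloor\log_3k\rfloor$ and $k-1$ for large $k$.
Under a margin, we do not know whether the product oracle alone admits a bound polynomial in both $d$ and $\log(1/\gamma)$.

\section*{Broader Impact}
The results suggest that a multiclass annotation interface should distinguish several degrees of ambiguity, or name the rival class, rather than ask a single question about difficulty.
They are worst-case statements about idealized oracles.
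We have not tested whether people can answer the proposed comparisons reliably.

\appendix

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:risk}}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: certified labels are accurate.}
For a class $c$, define
\[
\theta_{c,r}=\sum_{J\subset[k]\setminus\{c\},\ |J|=r}\ \bigotimes_{j\in J}(w_c-w_j).
\]
Then $\|\theta_{c,r}\|\leq\binom mr2^r$, and for every $x$,
\[
\langle\theta_{c,r},x^{\otimes r}\rangle=e_r\big((z_c(x)-z_j(x))_{j\neq c}\big).
\]
On points with label $c$, this equals $E_r\geq0$.
Hence $\theta_{c,r}$ is nonnegative on $K_{c,r}(S)$.
If $x$ is certified as class $c$, it follows that $\langle\theta_{c,r},x^{\otimes r}\rangle\geq-\delta\binom mr2^r$ for all $r$.

Suppose that some logit exceeds $z_c(x)$ by $T\in[\epsilon,2]$.
Then
\[
0=\prod_{j\neq c}\big(T+z_c(x)-z_j(x)\big)
=T^m+\sum_{r=1}^m\langle\theta_{c,r},x^{\otimes r}\rangle T^{m-r}
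\geq\epsilon^m-\delta(2+T)^m>0,
\]
which is a contradiction.

\emph{Step 2: in any sample, at most $s/2$ points are not certified by the other points.}
Fix $c$ and $r$.
Let $v_1,v_2,\dots$ be the $r$th tensor powers of the points of class $c$, in nondecreasing order of $E_r$.
Symmetric tensors of order $r$ span at most $M$ dimensions, so we may regard the $v_i$ as vectors in the unit ball of $\R^M$.
Put $v_0=0$ and $u_i=v_i-v_{i-1}$.
Proceeding in order, call $i$ \emph{bad} if $u_i^\top A_i^{-1}u_i>1$, where
\[
A_i=\delta^2I+\sum_{j<i,\ j\text{ bad}}u_ju_j^\top .
\]
Write $A_i=BB^\top$, where the columns of $B$ are those of $\delta I$ and the bad $u_j$ with $j<i$.
If $i$ is not bad, then $u_i=B(B^\top A_i^{-1}u_i)$, and the coefficient vector has norm at most $1$.
Thus $u_i=\sum_{j<i}a_ju_j+\delta\xi$ with $|a_j|\leq1$ and $\|\xi\|\leq1$.
Therefore
\[
v_i=\sum_{j<i}(1+a_j)u_j+\delta\xi
\]
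is within $\delta$ of the cone of the earlier points.

Each bad index at least doubles the determinant.
If there are $bM$ bad indices, bounding the determinant by the trace gives
\[
2^{b}\leq1+4b/\delta^2\leq16\cdot2^{b/2}/\delta^2,
\]
so $b\leq4\log_2(4/\delta)$.
Summing over the $km$ pairs $(c,r)$ proves the claim.

\emph{Step 3: halving.}
In one round, draw an additional uniform point $x$ from $U\setminus S$.
Given the set $S\cup\{x\}$, the point $x$ is uniform in it.
By Step 2, $S$ fails to certify $x$ with probability at most $1/2$.
So each round at least halves $|U|$ in expectation, and round $j+1$ takes place with probability at most $n2^{-j}$.
The expected number of rounds is $\mathcal O(\log n)$.
Each round uses $s$ labels and $\mathcal O(ms\log s)$ comparisons.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
Use the procedure of Section~\ref{sec:learn}.
Let $\mu_j$ be the mass of the uncertified region after $j$ rounds.
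If $\mu_j\geq\epsilon$, the next round finds $s$ uncertified points with probability at least $1/2$.
Given this event, they are independent draws from the uncertified region.
By Step 2 and exchangeability, they certify at least half of its mass in expectation.
Since $\mu_j$ is nonincreasing,
\[
\E[\mu_{j+1}\mathbf 1_{\mu_{j+1}\geq\epsilon}]\leq\tfrac34\,\E[\mu_j\mathbf 1_{\mu_j\geq\epsilon}].
\]
The final uncertified mass therefore has expectation at most $2\epsilon$.
By Step 1 and \eqref{eq:regret}, the expected excess risk is at most $3\epsilon$.
The procedure makes $\mathcal O(s\log s\log(1/\epsilon))$ queries.
Replacing $\epsilon$ by $\epsilon/3$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Hiding one point}
All three lower bounds use the following lemma.

\begin{lemma}\label{lem:hide}
Let $x_1,\dots,x_n$ be points, with $n\geq4$, and let $W_1,\dots,W_n$ be choices of weights.
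Suppose that a class $\ell\neq k$ and a number $\sigma>0$ satisfy the following.
\begin{enumerate}
\item[(a)] Under $W_i$, at each $x_j$ with $j\neq i$, class $k$ has the unique largest logit and leads class $\ell$ by at least $\sigma$.
\item[(b)] Under $W_i$, at $x_i$, class $\ell$ leads every other class by at least $\sigma$.
\item[(c)] Each available comparison of $x_j$ with $x_{j'}$ has the same answer under all $W_i$ with $i\notin\{j,j'\}$.
\end{enumerate}
Consider the uniform distribution on the points and any algorithm making at most $n/4$ queries.
For uniformly random $i$, its expected excess risk under $W_i$ is at least $\sigma/(6kn)$.
It labels all points correctly with probability at most $1/2+1/n$.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm.
Answer every label query by $k$ and every comparison by the common answer in (c).
Let $h$ be the output, and let $J$ be the set of indices that appear in no query.
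Then $|J|\geq n/2\geq2$, and this is the actual run under every $W_i$ with $i\in J$.

Take $j\in J$.
If $h(x_j)\neq\ell$, then by \eqref{eq:regret} the point $x_j$ contributes at least $\sigma/(3kn)$ to the excess risk under $W_j$.
If $h(x_j)=\ell$, it contributes this much under every other $W_i$ with $i\in J$.
So the excess risks under the $W_i$ with $i\in J$ sum to at least $\sigma/(6k)$.
This proves the first claim.
The second holds because $h$ is entirely correct for at most one $i\in J$.
\end{proof}

\subsection{Tame functions near a tie}
We call globally subanalytic sets and functions \emph{tame}, and use three known facts.
\begin{enumerate}
\item[(T1)] Sets and functions defined from tame ones by first-order formulas are tame.
A tame subset of $\R$ is a finite union of points and intervals.
A tame function on an interval has one-sided limits in $[-\infty,\infty]$ \cite{vdd}.
\item[(T2)] A tame set has finitely many connected components, each of them tame.
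If it has empty interior, it has measure zero.
A tame function on an open set is analytic outside a closed tame set of measure zero \cite{vdd}.
\item[(T3)] (Puiseux's theorem with parameters \cite{pawlucki}.)
Let $V$ be an open box.
Let $F(t,y)$ be tame on $(0,t_0)\times V$, with a finite limit as $t\downarrow0$ for each $y$.
Then there are an integer $N\geq1$ and a point $y_0\in V$ such that $F(u^N,y)$, defined for $u>0$, extends analytically to a neighborhood of $(0,y_0)$.
\end{enumerate}

For a tame set $A\subset\R^m$, let
\[
A'=\{y\in\R^{m-1}:(t,y)\in A\text{ for all sufficiently small }t>0\}.
\]
Call the one-point space $\R^0$ \emph{large}, and call $A$ large if $A'$ is large.
For example, every $\Lambda_a$ is large.

By (T1), the operation $A\mapsto A'$ commutes with complements and finite intersections.
Hence finite intersections of large sets are large, and every finite tame partition of a large set has exactly one large part.
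By Fubini's theorem and induction, large sets have positive measure.
So by (T2), the interior of a large set is large, and a tame function defined on a large set is analytic on a large open set.

Call such a function \emph{trivial} if it is constant on some large set.
A nontrivial function has nonzero gradient on a large set.
Indeed, otherwise its gradient vanishes on a large open set, and one component of that set is large.
For a finite family of tame functions, the rank of the Jacobian is constant on some large set.
We call this number the \emph{rank} of the family.

\subsection{The construction}
For integers $p\geq1$ and $H\geq2$, let $n=H^p$, and let $\xi_1,\dots,\xi_n$ enumerate the grid $\{1/H,2/H,\dots,1\}^p$.
For $N\geq1$, put
\[
\sigma_N=\begin{cases}(2pH^3)^{-1},&N=1,\\ (pH^3)^{-N}H^{-p},&N>1.\end{cases}
\]
In the next lemma, $g^{ij}$ will be the vector of leads of class $k$ at point $j$ under the $i$th choice of weights.

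\begin{lemma}\label{lem:construct}
Let $m\geq1$ and $a>0$, and let $\Omega\subset(0,a)^m$ be large.
Let $\F$ be a finite family of nontrivial tame functions on $\Omega$, of rank less than $m$.
Then there are $N\geq1$ and $\ell\in[m]$ with the following property.
For every $p$ and all sufficiently large $H$, there are vectors $g^{ij}\in\R^m$, $i,j\in[n]$, such that:
\begin{enumerate}
\item[(i)] For $i\neq j$, we have $g^{ij}\in\Omega$ and $g^{ij}_\ell\geq\sigma_N$.
\item[(ii)] We have $g^{ii}_\ell=-\sigma_N$, and the other coordinates of $g^{ii}$ are positive.
\item[(iii)] For each $F\in\F$, the sequences $(F(g^{ij}))_{j\neq i}$ are strictly increasing for all $i$, or strictly decreasing for all $i$.
\item[(iv)] We have $g^{ij}=b_j+P_j(\xi_i)$, where $b_j\in[0,a]^m$ and $P_j$ is a polynomial map of degree at most $2\max\{p,N\}$.
The coefficients of $P_j$ are $\mathcal O(1/H)$, uniformly in $j$.
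\end{enumerate}
If every $F\in\F$ agrees on a large set with a quotient of functions analytic near the origin, then one can take $N=1$.
\end{lemma}

\begin{proof}
We use induction on $m$.
Write $g=(t,y)$ with $y\in\R^{m-1}$.
For $F\in\F$ and $y\in\Omega'$, put
\[
F_0(y)=\lim_{t\downarrow0}F(t,y).
\]
Call $F$ \emph{fast} if $F_0$ equals a constant $\lambda_F\in[-\infty,\infty]$ on a large set, and \emph{slow} otherwise.
For slow $F$, the limit $F_0$ is finite on a large set and is nontrivial.
Let $\F_0$ be the family of limits of the slow functions.

Shrink $\Omega$ to a large open set on which three things hold.
Every $F\in\F$ is analytic with nonzero gradient.
The Jacobian of $\F$ has rank less than $m$.
Every fast $F$ lies strictly on one fixed side of $\lambda_F$; this is possible because $F$ is nontrivial.
Let $\Omega_0\subset\Omega'$ be a large open set on which the fast limits equal their constants and the slow limits are finite and analytic.

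\medskip\noindent\emph{Case 1: $\F_0$ has rank less than $m-1$.}
Here $m\geq2$.
Apply the induction hypothesis to $\F_0$ and $\Omega_0$, obtaining vectors $y^{ij}$.
We set $g^{ij}=(t_j,y^{ij})$, choosing $t_1,t_2,\dots,t_n\in(0,a)$ in this order.
Each $t_j$ is taken so small that the following hold for all $i\neq j$.
\begin{itemize}
\item The point $(t_j,y^{ij})$ lies in $\Omega$.
This is possible because $y^{ij}\in\Omega'$.
\item For slow $F$, the distance from $F(t_j,y^{ij})$ to $F_0(y^{ij})$ is less than one third of the smallest slack in the finitely many strict inequalities that (iii) gives for $F_0$.
\item For fast $F$, the value $F(t_j,y^{ij})$ lies strictly between $\lambda_F$ and all the earlier values $F(t_{j'},y^{i'j'})$ with $j'<j$ and $i'\neq j'$.
This is possible because $F(t,y^{ij})\to\lambda_F$, and all values of $F$ on $\Omega$ lie strictly on one side of $\lambda_F$.
\end{itemize}
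The last two requirements give (iii).
Properties (i), (ii) and (iv) are inherited, with the same $N$, the same distinguished coordinate, and $t_j$ included in $b_j$.

\medskip\noindent\emph{Case 2: $\F_0$ has rank $m-1$.}
This includes the base case $m=1$, in which $\F$ is empty and the variables $y$ and $c$ below are absent.

Choose slow functions $F^1,\dots,F^{m-1}$ whose limits have independent gradients on an open box $V\subset\Omega_0$.
The function $y\mapsto\sup\{t:(0,t)\times\{y\}\subset\Omega\}$ is positive and tame on $V$, so it is continuous on a smaller box.
After shrinking $V$, we may therefore assume that $(0,t_0)\times V\subset\Omega$ for some $t_0>0$.

Apply (T3) to each $F^r$ in turn, shrinking $V$ each time, and let $N$ be a common multiple of the resulting integers.
For some $y_0\in V$, the map
\[
\Psi(u,y)=\big(u,F^1(u^N,y),\dots,F^{m-1}(u^N,y)\big)
\]
then extends analytically to a neighborhood of $(0,y_0)$.
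Its derivative there is invertible, because the limits have independent gradients.
So it has an analytic inverse $(u,c)\mapsto(u,Y(u,c))$ on $(-u_0,u_0)\times B$, where $B$ is a ball with center $c_0$.
We take this neighborhood so small that $u_0^N<t_0$ and $Y$ has values in $V$.

We next show that every score is constant along the curves $u\mapsto(u^N,Y(u,c))$, $u>0$.
At these points the gradients of $F^1,\dots,F^{m-1}$ are independent.
The Jacobian of $\F$ has rank less than $m$, so they span the gradient of every $F\in\F$.
Hence
\begin{equation}\label{eq:fiber}
F(u^N,Y(u,c))=G_F(c)\qquad(0<u<u_0,\ c\in B)
\end{equation}
for some function $G_F$.
Setting $u=u_0/2$ shows that $G_F$ is analytic on $B$.
Its gradient is nonzero because that of $F$ is nonzero.

Choose a direction $e$ with $\langle\nabla G_F(c_0),e\rangle\neq0$ for all $F\in\F$.
Make $e$ so short that the segment from $c_0$ to $c_0+e$ lies in $B$ and these derivatives stay nonzero on it.
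Put $c_j=c_0+(j/n)e$.
Each sequence $G_F(c_j)$ is then strictly monotone, with steps at least $\kappa/n$ for some $\kappa>0$ independent of $n$.

Now define
\[
\omega_{ij}=\frac{\|\xi_i-\xi_j\|^2}{pH}.
\]
Then $\omega_{ii}=0$, and $(pH^3)^{-1}\leq\omega_{ij}\leq1/H$ for $i\neq j$.
Let $Y_j$ be the Taylor polynomial of degree $p$ of $Y(\cdot,c_j)$ at $0$.
Set $\ell=1$ and
\[
t_{ij}=\omega_{ij}^N-\sigma_N,\qquad
v_{ij}=\begin{cases}t_{ij},&N=1,\\ \omega_{ij},&N>1,\end{cases}\qquad
g^{ij}=\big(t_{ij},Y_j(v_{ij})\big).
\]
We have $t_{ii}=-\sigma_N$, and $\sigma_N\leq t_{ij}\leq H^{-N}$ for $i\neq j$.
For large $H$, all the $Y_j(v_{ij})$ lie in $V$.
This gives (i) and (ii).
As a polynomial in $\xi_i$, the quantity $\omega_{ij}$ is quadratic with coefficients $\mathcal O(1/H)$.
The coefficients of $Y_j$ are bounded uniformly in $j$.
This gives (iv) with $b_j=(0,Y(0,c_j))$.

It remains to check (iii).
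Let $i\neq j$ and $u=t_{ij}^{1/N}\in(0,1/H]$.
If $N=1$, then $u=v_{ij}$.
If $N>1$, the inequality $(1-x)^{1/N}\geq1-x$ on $[0,1]$ gives
\[
0\leq v_{ij}-u\leq\omega_{ij}\cdot\frac{\sigma_N}{\omega_{ij}^N}\leq H^{-p-1}.
\]
In both cases, Taylor's theorem yields $Y_j(v_{ij})=Y(u,c_j)+\mathcal O(H^{-p-1})$.
The map $\Psi$ is analytic across $u=0$, so
\[
\Psi(u,Y_j(v_{ij}))=\big(u,\ c_j+\mathcal O(H^{-p-1})\big).
\]
By \eqref{eq:fiber}, it follows that $F(g^{ij})=G_F(c_j)+\mathcal O(1/(nH))$.
For large $H$ the error is below $\kappa/(3n)$, and (iii) follows.

\medskip\noindent\emph{Quotients of analytic functions.}
Suppose that $F$ is such a quotient on a large set.
Write it as $t^qP(t,y)/R(t,y)$, where $q\in\mathbb Z$ and neither $P(0,\cdot)$ nor $R(0,\cdot)$ is identically zero.
Their zero sets have measure zero, so we may remove them from $\Omega_0$.
If $q\neq0$, then $F$ is fast.
Thus a slow $F$ has $q=0$, and its limit $P(0,y)/R(0,y)$ is again a quotient of analytic functions.
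So Case 1 preserves the extra hypothesis.
In Case 2, each $F^r=P/R$ is already analytic near $(0,y_0)$, and we take $N=1$.
\end{proof}

\subsection{Completing the proof}
Put $a=1/(4k)$.
Choose a large set $\Omega\subset(0,a)^m$ on which all the scores are tame and the trivial ones are constant.
The other scores have rank at most $k-2<m$, so Lemma~\ref{lem:construct} applies to them.
Fix $p$.

We realize the vectors $g^{ij}$ by a linear model.
Let $\mu(\xi)\in[0,1]^L$ list the $L$ monomials of degree at most $2\max\{p,N\}$ in $\xi\in[0,1]^p$.
By (iv),
\[
g^{ij}_c=b_{jc}+\langle\pi_{jc},\mu(\xi_i)\rangle,\qquad\|\pi_{jc}\|=\mathcal O(1/H).
\]
Let $d_0=m(L+1)$, which does not depend on $H$.
The point $x_j\in\R^{d_0}$ has one block $(2b_{jc},\,2\sqrt L\,\pi_{jc})$ for each $c\leq m$.
Under $W_i$, let $w_k=0$.
For $c\leq m$, let $w_c$ equal $-\big(\tfrac12,\ \mu(\xi_i)/(2\sqrt L)\big)$ on block $c$ and zero elsewhere.
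Then $\|w_c\|\leq1$, and $\|x_j\|\leq1$ for large $H$.
The logits at $x_j$ are $(-g^{ij},0)$.
Larger dimensions are handled by padding with zeros.

Properties (i)--(iii) give the hypotheses of Lemma~\ref{lem:hide} with $\sigma=\sigma_N$; the trivial scores only produce ties.
Therefore
\[
Q_\F(d,\epsilon)>H^p/4\qquad\text{whenever}\qquad\epsilon<\frac{\sigma_N}{6kH^p}.
\]
Given a small $\epsilon$, take the largest $H$ that satisfies this condition.
For $N=1$ we obtain $Q_\F(d,\epsilon)=\Omega(\epsilon^{-p/(p+3)})$.
For $N>1$ we obtain $Q_\F(d,\epsilon)=\Omega(\epsilon^{-p/(2p+3N)})$.
Since $N$ does not depend on $p$, a large enough $p$ proves both claims.\qed

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}
\begin{proof}
We first find $m$ affine functions $f_1,\dots,f_m$ on $\{0,1\}^t$ with two properties.
\begin{itemize}
\item The multiset of their values is the same for all $b\neq\mathbf 1$, and these values are at most $t-1$.
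\item At $b=\mathbf 1$, we have $f_1=t$ and all the other values are at most $t-1$.
\end{itemize}
It is enough to find at most $m$ functions and pad the list with the constant $0$.
For $t=2$, take $b_1+b_2$ and $1-b_1-b_2$.

For $t\geq3$, write $b_T=\sum_{r\in T}b_r$ for $T\subset[t]$.
If $t-|T|$ is even, include $b_T$.
If $t-|T|$ is odd, include the $2^{|T|}-1$ functions obtained from $b_T$ by replacing a nonempty set of its terms $b_r$ by $1-b_r$.
For a formal variable $X$, we have $X^{b_r}+X^{1-b_r}=1+X$.
Hence
\begin{align*}
\sum_fX^{f(b)}&=\sum_{t-|T|\text{ even}}X^{b_T}+\sum_{t-|T|\text{ odd}}\big((1+X)^{|T|}-X^{b_T}\big)\\
&=\prod_{r=1}^t(X^{b_r}-1)+\sum_{t-|T|\text{ odd}}(1+X)^{|T|}.
\end{align*}
The last sum does not depend on $b$ and has degree $t-1$.
The product vanishes unless $b=\mathbf1$, where it equals $(X-1)^t$.
This gives both properties, with $f_1=b_{[t]}$.
Setting $X=1$ shows that there are $(3^t-1)/2\leq m$ functions.

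Let $q=\lfloor(d-1)/t\rfloor\geq2$, and index both points and weights by $[q]^t$.
The point $x_j$ consists of a constant $1$ and the one-hot encodings of $j_1,\dots,j_t$, divided by $\sqrt{t+1}$.
Under $W_i$, put $b_r=\mathbf1_{i_r=j_r}$, which is linear in $x_j$.
Let the logits be
\[
(t+1)^{-2}\big(f_1(b),\dots,f_m(b),\ t-\tfrac12\big).
\]
Each of these affine functions has at most $t+1$ nonzero coefficients, of size at most $t$ before scaling.
So all the weights have norm at most $1$.

For $j\neq i$, the posterior at $x_j$ is always the same up to a permutation of the classes.
Every uncertainty comparison between such points is therefore a tie.
Lemma~\ref{lem:hide} applies with $n=q^t$, $\ell=1$ and $\sigma=1/(2(t+1)^2)$, and proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:margin}}\label{app:margin}
Let $L=\log_2(2/\gamma)$.
Constants $C$ in this section depend only on $d$ and $k$.
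We use two published results.
\begin{itemize}
\item (Chazelle and Welzl \cite{cw}.)
Any $n$ points in $\R^d$, $d\geq2$, can be arranged in a path so that every halfspace separates at most $Cn^{1-1/d}$ consecutive pairs.
\item (Alon et al.~\cite{alon}.)
Any two finite multisets $U,V\subset\R^e$ have subsets $U',V'$, each of relative size at least $2^{-(e+1)}$, such that $\langle u,v\rangle\geq0$ on all of $U'\times V'$ or $\langle u,v\rangle<0$ on all of $U'\times V'$.
\end{itemize}

\begin{lemma}\label{lem:product}
Let $x_1,\dots,x_n$ lie in the unit ball of $\R^d$.
Suppose that for each $i$ there are linear forms $g_{i1},\dots,g_{im}$ of norm at most $2$ such that:
\begin{enumerate}
\item[(a)] $g_{il}(x_j)\geq\gamma$ for all $l$ and all $j\neq i$;
\item[(b)] $\prod_lg_{il}(x_j)$ is nondecreasing over $j\neq i$;
\item[(c)] $g_{il}(x_i)\leq0$ for some $l$.
\end{enumerate}
Then $n\leq(CL)^{C_1k^2d^2}$ for an absolute constant $C_1$.
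\end{lemma}

\begin{proof}
\emph{Step 1: pairs with nearly equal gaps.}
Assume $n\geq2$.
Take every other edge of the Chazelle--Welzl path, which gives $\lfloor n/2\rfloor$ disjoint pairs.
For a pair $P=\{i,j\}$ with $i<j$, put
\[
y_P=x_j,\qquad u_P=x_j-x_i,\qquad g_{Pl}=g_{il}.
\]
Let $g_P^*$ be one of these forms that satisfies (c).
Then
\begin{equation}\label{eq:own}
g_P^*(u_P)\geq g_P^*(y_P)\geq\gamma .
\end{equation}
Order the pairs by their larger index.

Call $R\neq P$ \emph{flat for $P$} if $|g_{Pl}(u_R)|\leq2^{-m}g_{Pl}(y_R)$ for all $l$.
On the two points of $R$, each $g_{Pl}$ takes values in $[\gamma,2]$.
So if $R$ is not flat for $P$, it is separated by one of at most $CL$ halfspaces of the form $\{g_{Pl}\geq\gamma(1+2^{-m})^q\}$, with $q$ a nonnegative integer.
Each $P$ thus has at most $CLn^{1-1/d}$ pairs that are not flat for it.
A directed graph with out-degrees at most $\Delta$ has an independent set of relative size at least $1/(2\Delta+1)$.
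We may therefore keep $n'\geq n^{1/d}/(CL)$ pairs that are all flat for one another.

\emph{Step 2: a coloring.}
For $l\leq m$, let $(\phi_P^l,v_P^l)=(g_{Pl},y_P)$.
Let $(\phi_P^k,v_P^k)=(g_P^*,u_P)$.
For kept pairs $R<P$, say that $(R,P)$ \emph{has color} $c\in[k]$ if
\begin{equation}\label{eq:color}
|\phi_P^c(v_R^c)|\leq\tfrac12\phi_P^c(v_P^c).
\end{equation}
Every $(R,P)$ has at least one color.
Indeed, suppose that it has none of the colors $1,\dots,m$.
Then $g_{Pl}(y_R)>g_{Pl}(y_P)/2$ for all $l$.
By (b), $\prod_lg_{Pl}(y_R)\leq\prod_lg_{Pl}(y_P)$.
These inequalities imply $g_P^*(y_R)\leq2^{m-1}g_P^*(y_P)$.
Flatness and \eqref{eq:own} now give
\[
|g_P^*(u_R)|\leq2^{-m}g_P^*(y_R)\leq\tfrac12g_P^*(y_P)\leq\tfrac12g_P^*(u_P),
\]
which is color $k$.

\emph{Step 3: monochromatic sequences are short.}
Consider an increasing sequence of pairs in which any two have color $c$.
For a member $P$, write $\phi=\phi_P^c$ and $v=v_P^c$, so that $\phi(v)\geq\gamma$.
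Let $K$ be the convex hull of the ball of radius $\gamma/4$ and the vectors $\pm v_R^c$ of the earlier members.
By \eqref{eq:color} and $\|\phi\|\leq2$, we have $|\phi|\leq\phi(v)/2$ on $K$.

On the set $\frac34v+\frac14K$, we have $\phi\geq\frac58\phi(v)$.
This set is thus disjoint from $K$, and it lies in the convex hull of $K$ and $v$.
So each member multiplies the volume of the hull by at least $1+4^{-d}$.
The hull stays in the ball of radius $2$, so the sequence has length at most $CL$.

\emph{Step 4: some monochromatic sequence is long.}
For a nonempty set $A$ of kept pairs, let $\omega_c(A)$ be the largest length of a monochromatic sequence of color $c$ in $A$.
Let $\omega(A)=\prod_c\omega_c(A)$.
Put $\rho=2^{-2k(d+2)}/3$ and $\kappa=1/\log_2(1/\rho)$.
We prove $\omega(A)\geq|A|^\kappa$ by induction on $|A|$; this is clear for $|A|=1$.

Split $A$ into an earlier and a later half, each of size at least $|A|/3$.
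The conditions \eqref{eq:color} consist of $2k$ sign conditions on inner products in $\R^{d+1}$, each between a vector depending on $R$ and a vector depending on $P$.
Apply the theorem of Alon et al.\ $2k$ times.
This gives subsets $A_1,A_2$ of the two halves, each of size at least $\rho|A|$, between which all these signs are constant.
By Step 2, all of $A_1\times A_2$ then shares a color $c$.

Thus $\omega_c(A)\geq\omega_c(A_1)+\omega_c(A_2)$.
For every other color, the value on $A$ is at least the larger of the values on $A_1$ and $A_2$.
Consequently,
\[
\omega(A)\geq\omega(A_1)+\omega(A_2)\geq2(\rho|A|)^\kappa=|A|^\kappa .
\]
Together with Step 3, this gives $n'\leq(CL)^{k/\kappa}$.
The lemma follows from $n\leq(CLn')^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
Run Algorithm~\ref{alg:main}, but sort only by $E_m$ and use a different certificate.
A sample now certifies $x$ as class $c$ if $x$ has label $c$ under all weights that have margin $\gamma$ on the dataset and agree with all labels and comparisons on the sample.
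The true weights are among these, so certified labels are correct.

In any sample, consider the points of class $c$ that the other points do not certify.
List them in nondecreasing order of $E_m$.
For each such point $x_i$, some admissible weights agree with all the answers on the other points and give $x_i$ a different label.
Under these weights, the forms $z_c-z_l$ with $l\neq c$ satisfy (a)--(c) of Lemma~\ref{lem:product}.
So at most $k(CL)^{C_1k^2d^2}$ points of any sample are not certified by the others.
Take $s$ to be twice this number, rounded up.
Step 3 of Appendix~\ref{app:upper} then bounds the expected number of queries by $\mathcal O(s\log s\log n)$.
\end{proof}

\section{Proof of Proposition \ref{prop:standard}}\label{app:standard}
\begin{proof}
Let $x_j=\frac12(1,j/n,j^2/n^2)$ for $j\in[n]$.
Under $W_i$, let the logits at $x_j$ be $(-g_1,\dots,-g_m,0)$, where
\[
g_1=\gamma:=\frac1{4n^4},\qquad
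g_2=\frac{(i-j)^2-1/2}{n^4},\qquad
g_3=\dots=g_m=\tau_j:=\frac{1+j/n}{8}.
\]
These logits are linear in $x_j$, with weights of norm at most $1$ for large $n$.
Every $W_i$ has margin $\gamma$.
Conditions (a) and (b) of Lemma~\ref{lem:hide} hold with $\ell=2$ and $\sigma=2\gamma$.

To check (c), consider the gaps $(0,0,\tau,\dots,\tau)$ with $\tau\in[1/8,1/4]$.
Three classes share a probability $\pi>1/k$, and the other $k-3\geq1$ classes share the rest equally.
We have $d\pi/d\tau>0$.
Each $\eta_c$, the entropy and the Gini index have nonzero derivative in $\pi$ when $\pi>1/k$.
Hence each of them changes by $\Omega(1/n)$, in a fixed direction, from $\tau_j$ to $\tau_{j+1}$.
The actual values of $g_1$ and $g_2$ perturb them by only $\mathcal O(1/n^2)$.
For large $n$, their orders therefore do not depend on $i$.

For $j\neq i$, class $k$ is first and class $1$ is second.
So the least confidence is $1-\eta_k$, and the two margins are $\eta_k(1-e^{-\gamma})$ and $e^\gamma$.
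Their comparisons do not depend on $i$ either.

Lemma~\ref{lem:hide} now shows that more than $n/4$ queries are needed to reach expected excess risk below $1/(12kn^5)$.
For $n\geq7$, more than $n/4$ queries are also needed to label all points correctly with probability $2/3$.
Choosing $n$ in terms of $\epsilon$, or of $\gamma$, proves the two claims.
\end{proof}

\end{document}
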